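\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Relay-Assisted Multiple Access with Bursty and Saturated Users Can Have an Uncomputable Stability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns slotted random access to one destination with the help of one full-duplex relay, under Rayleigh fading and residual self interference. When all users are saturated, an explicit inequality decides stability. We show that no effective exact condition exists once bursty users are also allowed. We construct one network, with rational physical parameters, two saturated users and computable arrival rates, in which the maximum stable throughput of one user is an uncomputable number. The queues are positive recurrent below this number and transient above it. The reason is that a single relay lets a group of users emulate any system of parallel queues whose service rates depend on which queues are empty, to any accuracy and up to a change of speed of each queue. As a second consequence, sections of the stability region can approximate any shape. The networks are very large, with a high SINR threshold and strong self interference. The first result needs exactly tuned arrival rates, while the second survives small perturbations.
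\end{abstract}

\section{Introduction}
The study of relaying goes back to~\cite{meulen}, and its effect on queues was taken up in work on cooperation at the MAC layer, such as~\cite{sadek}. Pappas, Ephremides and Traganitis~\cite{source} analyzed random access with a relay that can listen while it transmits; see also~\cite{journal}. Their users are saturated, so the relay holds the only queue, and they found its stability condition in closed form. They named users with external arrivals as an open direction. For two such users and a relay on a collision channel, inner and outer bounds on the stability region appear in~\cite{bounds}, which also asks about more users and multi-packet reception.

Without a relay, a busy user can only slow the others down. This monotonicity underlies the dominant system technique~\cite{rao} and the recursive stability conditions of~\cite{szp,borst}. For other classes of systems there are negative results. Stability is undecidable for constrained random walks with deterministic transitions~\cite{gamarnik}, for multiclass networks with deterministic timing~\cite{katz}, and for Hawkes processes with inhibition~\cite{hawkes}. In those constructions the interactions can be wired freely. A Gaussian relay network with uncomputable Shannon capacity is given in~\cite{gaussian}. The model of~\cite{source} leaves no such freedom of wiring: it has two receivers, and a user acts on the others only through its access probability and two mean received powers.

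In this work we show that this model nevertheless has no effective exact stability condition when all users but two are bursty. Theorem~\ref{thm:main} gives a fixed network in which one user has a sharp stability threshold that no algorithm can compute. Its physical parameters are rational, and the other arrival rates are computable real numbers, tuned exactly. Theorem~\ref{thm:shape} needs no tuning. It shows that, as traffic increases, a network can pass between stability and instability any prescribed number of times. Both results use a large SINR threshold and a positive self interference coefficient.

The starting point is the observation in~\cite{source} that the fraction of slots in which a stable relay transmits does not depend on its access probability. This fraction is set by the balance of the relay's input and output. Under strong self interference the users succeed only in the remaining slots, so their service rates are \emph{divided} by the relay's input rate. This division lets us build interactions of either sign.

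We use several known ideas: perturbed test functions~\cite{kushner}, induced chains on the faces of an orthant~\cite{fmm}, growing oscillations of queues~\cite{rybko}, storage of data in the digits of a real number~\cite{moore}, and computable sequences with uncomputable limits~\cite{specker}. Geometric growth is also used to suppress noise in~\cite{hawkes}.

The model is defined in Section~\ref{sec:model}. The theorems are stated and proved in Section~\ref{sec:analysis}, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
\subsection{Network Model}
There are finitely many users, a relay $0$ and a destination $d$. A user is either \emph{saturated} or \emph{bursty}. Bursty user $i$ has an infinite buffer and independent Bernoulli arrivals of rate $\lambda_i\in(0,1)$. In each slot, every node $i$ that holds a packet transmits with probability $q_i$. A user's packet leaves its queue when either receiver decodes it. It joins the relay's queue $Q_0$ if the relay decodes it and the destination does not. Acknowledgements are immediate and reliable, and the relay generates no traffic.

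In all our networks the queue lengths of the relay and the bursty users form an irreducible aperiodic Markov chain. The network is \emph{stable} if this chain is positive recurrent.

\subsection{Physical Layer Model}
The channel is that of~\cite{source}, with path loss exponent $4$. Let $r(i,j)$ be the distance from $i$ to $j$, and let $\Omega(i,j)=P_{tx}(i)r(i,j)^{-4}$ be the mean received power. If the nodes in $\mathcal T$ transmit, receiver $j$ decodes $i$ with probability
\begin{equation}\label{eq:succ}
P^j_{i/\mathcal T}=\exp\Big(-\frac{\gamma\eta}{\Omega(i,j)}\Big)\big(1+\gamma r(i,j)^4g\big)^{-\ind{j\in\mathcal T}}\prod_{k\in\mathcal T\setminus\{i,j\}}\Big(1+\gamma\frac{\Omega(k,j)}{\Omega(i,j)}\Big)^{-1}.
\end{equation}
Here $\gamma$ is the SINR threshold, $\eta$ the noise power and $g$ the self interference coefficient. Given $\mathcal T$, the two receivers are independent. We use $\gamma>1$, so successes at the same receiver exclude each other.

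Throughout, $g\in(0,1]$ is an arbitrary fixed rational number. A network is \emph{rational} if its positions, powers, access probabilities, $\gamma$ and $\eta$ are rational. A real number is \emph{computable} if an algorithm approximates it to any requested precision.

\section{Analysis}\label{sec:analysis}
In this section we prove the following two results.

\begin{theorem}\label{thm:main}
There are a rational network with two saturated users and $N$ bursty users, computable rates $\lambda_2,\dots,\lambda_N$, and an uncomputable $\lambda^*\in(0,1)$, such that the network is stable for $0<\lambda_1<\lambda^*$ and transient for $\lambda^*<\lambda_1<1$.
\end{theorem}

In particular, no algorithm decides for which rational $\lambda_1$ this one network is stable, since bisection would then compute $\lambda^*$.

\begin{theorem}\label{thm:shape}
Let $\mathcal A,\mathcal B\subset(0,1)^D$ be disjoint compact sets. There are a rational network with two saturated users and an injective, nondecreasing affine map $\lambda(\cdot)$ from $(0,1)^D$ to its arrival vectors, such that the network is stable on a neighborhood of $\lambda(\mathcal A)$ and transient on a neighborhood of $\lambda(\mathcal B)$.
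\end{theorem}

We first show that the network can emulate general coupled queues, and derive estimates for its sample paths. We then treat Theorem~\ref{thm:shape}, and finally Theorem~\ref{thm:main}.

\subsection{Emulation of coupled queues}
Consider finitely many queues with lengths $x=(x_j)$, partitioned into classes. The \emph{status} of a class is \emph{full} if all its queues are nonempty, \emph{empty} if all are empty, and \emph{partial} otherwise. A \emph{table} consists of positive arrival rates $p_j$ and service rates $\mu_j(x)$. They are equal within each class and depend on $x$ only through the statuses. For \emph{speeds} $\sigma_j>0$, also equal within classes, put
\[
Lf(x)=\sum_j\sigma_j\Big[p_j\big(f(x+\mathbf 1_j)-f(x)\big)+\mu_j(x)\ind{x_j>0}\big(f(x-\mathbf 1_j)-f(x)\big)\Big].
\]
We call $y_j=x_j/\sigma_j$ the \emph{level} of queue $j$, and we set
\[
\|f\|=\max_j\sup_x\sigma_j|f(x+\mathbf 1_j)-f(x)|.
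\]
The channel will force the speeds on us, so the first two lemmas are uniform in them.

\subsubsection{Averaging over fast queues}
\begin{lemma}\label{lem:poisson}
Let $G$ generate independent M/M/1 queues with arrival rates $\sigma_hp_h$ and service rates $\sigma_h\mu_h$, where $p_h<\mu_h$ and $\mu_h\ge1$. Let $\varphi$ be a function of the set of nonempty queues, with stationary mean $\bar\varphi$. Then there is $\psi$ with $G\psi=\bar\varphi-\varphi$, $\psi(0)=0$ and $\|\psi\|\le2\max|\varphi|$.
\end{lemma}
\begin{IEEEproof}
Couple the processes started at $x$ and $x+\mathbf 1_h$ by common arrival and service clocks. Their sets of nonempty queues differ only while the two copies of queue $h$ have lengths $0$ and $1$, and they then merge at rate $\sigma_h\mu_h$. So the sets differ for a mean total time at most $1/\sigma_h$. Hence $\psi(x)=\int_0^\infty(e^{tG}\varphi(x)-e^{tG}\varphi(0))\,dt$ converges absolutely and has the stated properties.
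\end{IEEEproof}

\begin{lemma}\label{lem:avg}
Consider slow queues $x$ and fast queues $\xi$, with generator $L$ and all $p_j,\mu_j\le\Gamma$. Suppose the slow service rates depend on the set of nonempty queues. Suppose the fast ones depend only on the set of nonempty slow queues and satisfy $\mu_h\ge\max(1,3p_h/2)$. Let $\bar L$ be the generator of $x$ obtained by averaging over the stationary law of $\xi$ with $x$ frozen.

For $\eps>0$ there are $K,r,\delta_0>0$, depending only on $\eps$, $\Gamma$ and the number of queues, with the following property. If each slow speed is at most $\delta_0$ times each fast speed, then for every $f(x)$ with $\|f\|\le1$ there is $\hat f(x,\xi)\ge0$, bounded on $\{\xi=0\}$ uniformly in $f$, such that $\|\hat f\|\le K$ and
\[
L(f+\hat f)\le\bar Lf+\eps-\ind{\max\nolimits_h\xi_h\ge r}.
\]
\end{lemma}
\begin{IEEEproof}
Let $G_x$ generate $\xi$ with $x$ frozen. Apply Lemma~\ref{lem:poisson} to $\varphi=Lf(x,\cdot)$ to get $\psi_x$. With $\Phi(k)=\sum_{i=1}^k\min(i/r,1)$, put
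\[
\hat f=\psi_x(\xi\wedge r)+K_1\sum_h\sigma_h^{-1}\Phi(\xi_h)+\text{const},
\]
where the constant makes $\hat f$ nonnegative. The quantity $Lf+G_x[\psi_x(\xi\wedge r)]-\bar Lf$ vanishes if all $\xi_h<r$. Otherwise it is at most some $K_0$ that does not depend on $r$ or the speeds. Also
\[
\sigma_h^{-1}G_x\Phi(\xi_h)\le\Gamma/r-\tfrac13\min(\xi_h/r,1).
\]
Take $K_1=3(K_0+1)$ and then $r$ large. Finally, $|\psi_x(\xi\wedge r)|$ is at most a constant times $r/\min_h\sigma_h$. So the slow jumps contribute at most a constant times $r\delta_0$ to $L\hat f$ and to $\|\hat f\|$, and we take $\delta_0$ small.
\end{IEEEproof}

\subsubsection{Construction of the network}
\begin{proposition}\label{prop:emul}
Fix the classes, $\Gamma\ge2$ and $\eps>0$. There are rational speeds $\sigma_j$, a rational $\kappa>0$, a constant $C_0$, and a rational network with two saturated users, with the following properties. Each queue $j$ is represented by a bursty user, and the users of a class are identical. Let $\xi$ collect all other queue lengths, including $Q_0$.

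Take any table with $p_j\le\Gamma$ and $1/\Gamma\le\mu_j\le\Gamma$. Give user $j$ the arrival rate $\kappa\sigma_jp_j$. There are arrival rates for the remaining bursty users, computable and real analytic as functions of the service rates of the table alone, for which the transition kernel $P$ satisfies the following. For each $f$ with $\|f\|\le1$ there is a Lipschitz $\hat f(x,\xi)$ with $0\le\hat f\le C_0(1+|\xi|)$ and
\begin{equation}\label{eq:emul}
\kappa^{-1}(P-I)(f+\hat f)\le Lf+\eps-\ind{|\xi|>C_0}.
\end{equation}
The Lipschitz constant is uniform in $f$ and in the table. If $f$ does not depend on $x_j$, then $\hat f$ depends on $x_j$ only through $x_j\wedge3$.
\end{proposition}
\begin{IEEEproof}
All choices below are uniform over the allowed tables.

\emph{Step 1: reduction to log-affine rates.}
Let $U$ range over conjunctions of conditions of the form ``this class is full'' or ``this class is empty.'' Their indicators span the functions of the statuses. Choose a basis among them and write $\log\mu_j=\sum_Uc_{jU}\mathbf 1_U$. Let $\mathrm{dist}_U(x)$ be the number of queues that violate $U$.

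For each class $j$ and each $U$ add $l+1$ single queues, called \emph{gates}, with service rate $2\exp(\Delta\,\mathrm{dist}_U)$. Of these, $l$ have arrival rate $1$ and weight $1/2$. The last has weight $k$ and the arrival rate $p$ that solves
\[
(3/4)^l\big(1+p(k-1)/2\big)=\exp(c_{jU}).
\]
Taking $l$ and then $k$ large gives $0<p<1$ for all tables. Now serve class $j$ at the product of the weights of its nonempty gates. With $x$ frozen, the gates are independent, with loads $(p/2)\exp(-\Delta\,\mathrm{dist}_U)$. So the averaged rate tends to $\mu_j(x)$ as $\Delta\to\infty$.

Fix a large $\Delta$, and let $L_1$ generate the enlarged system. By Lemma~\ref{lem:avg}, if the original speeds are at most $\delta_0$ times the gate speeds, then $f$ has a correction $f_1$ with $\|f_1\|\le K$ and
\begin{equation}\label{eq:step1}
L_1f_1\le Lf+\eps/4-\ind{\text{some gate has length}\ge r}.
\end{equation}
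Let $m$ be the number of classes, gates included, and $n_i$ the number of nonempty queues in class $i$. All service rates of $L_1$ have the form
\begin{equation}\label{eq:logaff}
\exp\Big(\theta_j+\sum_{i=1}^mW_{ji}n_i\Big),
\end{equation}
where $\theta_j$ and $W_{ji}$ do not depend on the table.

\emph{Step 2: the nodes.}
Choose distinct $\beta_1,\dots,\beta_m>0$, giving the smallest values to the gates. Put $c_i(b)=\beta_i/(b+\beta_i)$, and let $\bar c$ be the mean of the vectors $c(1),\dots,c(m+1)$. For a small rational $b_*>0$, the numbers $d_i=c_i(b_*)-\bar c_i$ lie in $(0,1)$ and decrease strictly with $\beta_i$. Put $a_i=d_i/(1-d_i)$.

The queues of Step 1 become \emph{direct users}. We add bursty \emph{helpers} of types $(\alpha,b)$, for integers $1\le\alpha\le m$ and $1\le b\le m+1$, and two saturated users. The noise power is $\eta=\nu/\gamma$.
\begin{center}
\begin{tabular}{l|c|c|c}
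Node & Access probability & $\Omega(\cdot,d)$ & $\Omega(\cdot,0)$\\\hline
direct user of class $j$ & $q$ & $a_j$ & $\beta_j/\gamma$\\
helper of type $(\alpha,b)$ & $1/2$ & $\alpha/\gamma$ & $b$\\
first saturated user & $1-\tau$ & $\gamma^{-2}$ & $b_*$\\
second saturated user & $1-\delta\tau$ & $\gamma$ & $\gamma^{-2}$\\
relay & $1$ & $\gamma$ & --
\end{tabular}
\end{center}
A user can be given any pair of received powers by choosing its transmit power and its position on the segment from the relay to the destination. We make this segment so long that $r(i,0)^4g\ge1$ for all users. The rational parameters will be chosen in the order $q,\nu,\delta,\tau,\gamma$, and $\kappa=\delta\tau^2$.

Let $\mathcal H$ be the set of nonempty helpers, and put
\[
\Pi(b)=\prod_i(1-qc_i(b))^{n_i},\qquad\Pi_0=\prod_i(1-qd_i)^{n_i},\qquad\Lambda=e^{-\nu/b_*}\Pi(b_*)2^{-|\mathcal H|}.
\]
Letting $\gamma\to\infty$ in \eqref{eq:succ} gives the following limit. If $Q_0>0$, no bursty user is served and the relay receives nothing. The relay delivers a packet with probability $\delta\tau\Pi_0$. If $Q_0=0$, the relay receives a packet with probability $\Lambda+O(\tau)$. A nonempty direct user of class $j$, or a nonempty helper $h$, is then served with probability $\tau s_j$ or $\tau s_h$, where
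\[
s_j=\delta q(1-q)^{\sum_in_i-1}e^{-\nu/a_j}\prod_{h\in\mathcal H}\frac12\Big(1+\frac{a_j}{a_j+\alpha_h}\Big),\qquad s_h=e^{-\nu/b_h}\Pi(b_h)2^{-|\mathcal H|}.
\]
Two bursty users are served together only if both saturated users are silent, which has probability $O(\tau^2)$.

\emph{Step 3: the number of helpers.}
Let $L_2$ generate the continuous-time system of all bursty users in which user $i$ is served at rate $\Pi_0s_i/\Lambda$, speed included. Direct users have arrival rates $\sigma_jp_j$. A helper of type $(\alpha,b)$ has speed and arrival rate $\frac12e^{\nu/b_*-\nu/b}$.

The collision factor $2^{-|\mathcal H|}$ cancels in $s_h/\Lambda$. Therefore, with the direct users frozen, the helpers are independent M/M/1 queues. Their loads are
\[
\rho_b=\frac{\Pi(b_*)}{2\Pi_0\Pi(b)}=\frac12\Big(1+q\sum_in_i\big(c_i(b)-\bar c_i\big)+O(q^2)\Big).
\]
Each helper multiplies the averaged service rate of class $j$ by $1+\rho_ba_j/(a_j+\alpha)$. Apart from a term that does not depend on $(n_i)$, the logarithm of this factor is
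\[
q\,\frac{a_j}{3a_j+2\alpha}\sum_in_i\big(c_i(b)-\bar c_i\big)+O(q^2).
\]

The vectors $(a_j/(3a_j+2\alpha))_j$, $1\le\alpha\le m$, are a basis, because a Cauchy matrix is nonsingular. The vectors $c(b)-\bar c$ sum to zero. They also span $\mathbb R^m$: if $u\cdot c(b)$ takes the same value at $m+1$ points, this rational function is constant, and its residues give $u=0$. Hence
\[
W_{ji}=\sum_{\alpha,b}N_{\alpha b}\,\frac{a_j}{3a_j+2\alpha}\big(c_i(b)-\bar c_i\big)
\]
for some $N_{\alpha b}$, which we make positive by adding a common constant. Use $\lfloor N_{\alpha b}/q\rfloor$ helpers of type $(\alpha,b)$.

The averaged rate of class $j$ is then \eqref{eq:logaff} times $\sigma_j(1+O(q))$. Here $\sigma_j$ is any rational number within a factor $1+q$ of $\delta C_j(q)e^{\nu/b_*-\nu/a_j}$, and neither $C_j(q)$ nor the error bound depends on $\nu$ or $\delta$. Choose $q$ so small that $\rho_b\le2/3$ and that the error changes $L_1f_1$ by at most $\eps/8$. This is possible because $\|f_1\|\le K$ for all admissible speeds. The gates have the largest $a_j$, so a large $\nu$ gives the separation of speeds needed in Step 1. Finally take $\delta$ so small that Lemma~\ref{lem:avg} applies to $f_1/K$, with the helpers as fast queues. Together with \eqref{eq:step1}, this gives a Lipschitz correction $f_2$ of $f_1$ and a constant $r'$ with
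\[
L_2f_2\le Lf+\eps/2-\ind{\text{some gate or helper has length}\ge r'}.
\]

\emph{Step 4: the relay's queue.}
Let $\mathcal D=\sum_i(s_i/\Lambda)\big(f_2(\cdot-\mathbf 1_i)-f_2\big)$, summed over the nonempty bursty users. This function is bounded, and $\Pi_0\mathcal D$ is the service part of $L_2f_2$. Put
\[
f_3=f_2+\tau\big[(\mathcal D+\eps/8)\ind{Q_0=0}+C(Q_0-1)^++C\big].
\]
Let the arrival probabilities be $\kappa$ times the arrival rates of $L_2$. For the limit kernel of Step 2,
\[
\kappa^{-1}(P-I)f_3=\begin{cases}
-\Lambda\eps/(8\delta\tau)+O(1),&Q_0=0,\\
L_2f_2+\Pi_0\eps/8+O(\tau),&Q_0=1,\\
L_2f_2-\Pi_0(\mathcal D+C)+O(\tau),&Q_0\ge2.
\end{cases}
\]
For large $C$ and then small $\tau$, this is at most $L_2f_2+\eps/4-\ind{Q_0\ge2}$.

\emph{Step 5: finite and rational parameters.}
The jumps are bounded, their law depends only on the set of nonempty queues, and $f_3$ is uniformly Lipschitz. So a large finite $\gamma$, followed by a close rational approximation of the positions and powers, costs at most $\eps/4$. Take $\hat f=f_3-f$.

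Only the arrival rates of the gates depend on the service rates of the table, through the formula in Step 1. Each of the three corrections involves only the set of nonempty queues, the lengths in $\xi$, and first differences of the preceding function. This gives the last assertion.
\end{IEEEproof}

\subsection{Evolution of the queues}
From now on a slot lasts $\kappa$ time units. Constants written $K$ depend on the table but not on $\eps$, the speeds or the network, and $\eps$ is taken small in terms of them. Constants written $C$, $c$ or $O(\cdot)$ may depend on the network and its arrival rates. For a large parameter $n$, put
\[
R=R(t)=(n+t)^{2/3}.
\]
A queue or class is \emph{small} if its levels are $O(R)$.

A set $S$ of classes is \emph{regular} if the queues outside $S$ can be split into blocks such that the total level $\ell$ of each block satisfies $L\ell\le-1/5$ whenever $\ell>0$ and all classes in $S$ are full. The \emph{face chain} of $S$ is the network in which the users of $S$ are saturated.

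\begin{lemma}\label{lem:good}
The face chain of a regular $S$ is geometrically ergodic. For $j\in S$, let $v^S_j$ be the arrival probability minus the stationary departure probability of $j$ in this chain, divided by $\kappa\sigma_j$. Put $v^S_j=0$ for $j\notin S$.

Fix finitely many functions $f$ with $\|f\|<\infty$, and start with $|\xi|\le C_0$. With probability tending to $1$ as $n\to\infty$, uniformly in $x(0)$, the following hold for all $s\le t$.
\begin{itemize}
\item[(a)] $|\xi(t)|=O(R)$, the time in $[s,t]$ with $|\xi|>C_0$ is at most $\eps(t-s)+O(R)$, and
\[
\Big|f(x(t))-f(x(s))-\int_s^tLf\Big|\le\|f\|\eps(t-s)+O(R).
\]
\item[(b)] If $i,j$ belong to the same class, then $y_i(t)-y_j(t)\le(y_i(s)-y_j(s))^++O(R)$.
\item[(c)] If $S$ is regular and its classes are full throughout $[s,t]$, then
\[
y(t)-y(s)=(t-s)v^S+O\Big(R+\sum\nolimits_{j\notin S}y_j(s)\Big).
\]
\end{itemize}
\end{lemma}
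\begin{IEEEproof}
By Azuma's inequality and a union bound, a martingale with bounded increments changes by at most $R$ on every $[s,t]$, with probability tending to $1$.

The correction $\hat f$ of $f=0$ is nonnegative and bounded at the start of each excursion of $|\xi|$ above $C_0$. During the excursion its drift is at most $\eps-1$. So these excursions last $O(R)$, and $|\xi|$ and all corrections are $O(R)$. Summing \eqref{eq:emul} for $0$ and $\pm f/\|f\|$ gives (a).

Users $i$ and $j$ are identical, so $y_i-y_j$ has nonpositive drift when $x_i>0$. Applying this from the later of $s$ and the last zero of $x_i$ gives (b).

For the rest, take $f=\sum_{\text{blocks}}\int_0^\ell\min(u/r,1)\,du$. When the classes of $S$ are full,
\[
Lf\le C/r-\tfrac15\sum_{\text{blocks}}\min(\ell/r,1).
\]
Evaluate \eqref{eq:emul} at $x_j=4$ for $j\in S$. For large $r$, the nonnegative Lipschitz function $V=f+\hat f$ has drift at most $-1/20$ outside a finite set in the face chain. For small $\vartheta>0$, therefore, $Pe^{\vartheta V}\le(1-c)e^{\vartheta V}$ outside that set.

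By \cite[Chs.~15, 16]{mt}, this drift condition implies geometric convergence in operator norm on the functions dominated by $e^{\vartheta V}$. It also implies that the hitting time $\tau_0$ of the empty state satisfies $Ee^{c\tau_0}\le Ce^{\vartheta V}$. So a face chain started at time $s$ empties within $O(R+\sum_{j\notin S}y_j(s))$, after which it consists of independent cycles with exponential tails. Bernstein's inequality gives (c) for that chain, with failure probability at most $C\exp(-c(n+t)^{1/4})$ for each pair $(s,t)$. The network agrees with the face chain while the classes of $S$ are full.
\end{IEEEproof}

We call this event the \emph{good event}. Only finitely many functions $f$, determined by the table, are used below. Part (a) has two consequences.

First, let $\ell$ be a sum of levels with $L\ell\le-a<-\eps$ whenever $\ell>0$ during $[s,t]$. Starting from the last zero of $\ell$, if there is one, gives
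\begin{equation}\label{eq:drain}
\ell(t)\le\big(\ell(s)-(a-\eps)(t-s)\big)^++O(R).
\end{equation}

Second, let the queues of a set $J$ have constant \emph{default} service rates $\bar\mu_j\ge\max(1,p_j+1/4)$. Let $\mathcal N$ be the time in $[s,t]$ during which some queue of $J$ has another rate. Let $\varphi$ be a function of the set of nonempty queues in $J$, and $\bar\varphi$ its mean when these queues are independently nonempty with probabilities $p_j/\bar\mu_j$. Then
\begin{equation}\label{eq:timeavg}
\Big|\int_s^t\varphi-(t-s)\bar\varphi\Big|\le K\Big(\mathcal N+\eps(t-s)+\sum_{j\in J}y_j(s)\Big)+O(R).
\end{equation}
To see this, apply (a) to the function $\psi$ of Lemma~\ref{lem:poisson}, and use $|\psi|\le K\sum_Jy_j$ and $y_j(t)\le y_j(s)+K\mathcal N+O(R)$.

\begin{lemma}\label{lem:foster}
Suppose that, uniformly over initial states with $|x|\le n$ and $|\xi|\le C_0$, with probability tending to $1$ all queues are simultaneously small at some time before $Cn$. Then the network is stable.
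\end{lemma}
\begin{IEEEproof}
Start with $n$ packets in total. By \eqref{eq:emul} with $f=0$, the set $\{|\xi|\le C_0\}$ is reached in time $O(n)$ with probability tending to $1$. Stop when the total first falls to $n/4$, or at time $C'n$, whichever is earlier. Since jumps are bounded, for suitable $C'$ and all large $n$ the mean total at stopping is at most $n/2$. Iterating, a fixed finite set is reached in mean time at most $2C'n$, which gives positive recurrence.
\end{IEEEproof}

\subsection{The shape of the stability region}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:shape}]
All classes are single queues. For $p\in(0,1)^D$, take $D$ groups of $k$ queues with service rate $2$, where group $i$ has arrival rate $p_i$. Let $n_i$ count the nonempty queues of group $i$. Add a queue $*$ with arrival rate $1$ and service rate $\varphi(2n_1/k,\dots,2n_D/k)$. Here $\varphi$ is continuous, takes values in $[1/2,3/2]$, and equals $3/2$ on $\mathcal A$ and $1/2$ on $\mathcal B$.

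For large $k$, the law of large numbers gives $\bar\varphi\ge5/4$ for all $p\in\mathcal A$ and $\bar\varphi\le3/4$ for all $p\in\mathcal B$. Proposition~\ref{prop:emul} provides the network and the map $\lambda(\cdot)$.

Let $p\in\mathcal A$ and $|x(0)|\le n$. By \eqref{eq:drain}, the groups are small from time $O(n)$ on. By (a) and \eqref{eq:timeavg}, queue $*$ then empties within a further time $O(n)$, and Lemma~\ref{lem:foster} applies. For $p\in\mathcal B$, start with $y_*\ge n$ and all other queues empty. On the good event, $y_*(t)\ge n+t/5-O(R)>0$ for all $t$, so the chain is transient.

These arguments use only \eqref{eq:emul}, which remains true with $2\eps$ after a sufficiently small change of the arrival rates.
\end{IEEEproof}

\subsection{A network with an uncomputable threshold}
We build a table in which three classes act as a clock whose phases triple in length. A number $z$ is stored as a ratio of two levels, and user 1 receives more service when $z$ is lower. Once per cycle, an inner loop of shrinking steps compares $z$ with the terms of a sequence $u_0,u_1,\dots$ and lowers $z$ if it exceeds any of them. Thus $z$ approaches $\inf_iu_i$. If user 1 is empty too often, a further class stops the clock and the network drains.

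\subsubsection{The threshold}
Number all programs. Let $c_s(k)$ be the word $10$ if program $k$ halts within $s$ steps, and $01$ otherwise, and let $c_\infty(k)$ be its limit as $s\to\infty$. Let $\theta\in(0,1)$ have as its binary expansion the concatenation of the words
\[
011110\,c_s(1)\cdots c_s(s)\,001,\qquad s=1,2,\dots
\]
This number is computable. Define
\[
u_i=\tfrac34-\mathrm{dist}(2^i\theta,\mathbb Z),\qquad\omega=\inf_iu_i,\qquad p^*=\tfrac32-\frac{\omega}{13}.
\]
Then $1/4\le u_i\le3/4$ and
\begin{equation}\label{eq:tent}
u_{i+1}=\tfrac14+2\big|u_i-\tfrac12\big|.
\end{equation}

The expansion has no run of four zeros, and its only runs of four ones are those near the beginnings of the words. So a shift that does not start at a word is within $15/32$ of an integer. The shifts that do start at a word are smaller than
\[
\theta_\infty=0.011110\,c_\infty(1)c_\infty(2)\cdots\in(15/32,1/2)
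\]
and converge to it. Hence $\omega=3/4-\theta_\infty$. The number $\theta_\infty$ is not dyadic, and its digits decide the halting problem. Thus $p^*$ is uncomputable. We will prove Theorem~\ref{thm:main} with $\lambda^*=\kappa\sigma_1p^*$.

\subsubsection{The service rates}
Let $H$ be a large integer. The indices $v,w$ are taken modulo $3$. There are $23$ classes:
\begin{itemize}
\item user 1, a single queue with arrival rate $p\in(0,2]$;
\item $B,G_0,G_1,G_2$, each consisting of $H$ queues;
\item the single queues $Z_v$ and $E_v$;
\item three \emph{inner layers}, where layer $w$ consists of a class $A_w$ of two queues and the single queues $Y_w,U_w,M_w$.
\end{itemize}
All queues except user 1 have arrival rate $1$. Their default service rate $\bar\mu$ is $H$ for the inner queues and $5/4$ for the others. The \emph{machine} consists of all classes except user 1 and $B$.

\emph{Mode $v$} holds if $G_v$ is full and neither $G_{v-1}$ nor $B$ is full. \emph{Inner mode $w$} holds if $A_w$ is full and $A_{w-1}$ is not. At most one mode and one inner mode hold at a time. With $1-b_0=(1-(4/5)^H)^2$, put
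\[
\chi_v=\frac{\ind{\text{mode }v}}{1-b_0},\qquad\chi'_w=\frac{\ind{\text{inner mode }w}}{1-H^{-2}}.
\]
For a single queue $X$, put $\br X=(\bar\mu\ind{X\text{ nonempty}}-1)/(\bar\mu-1)$. This equals $1$ when $X$ is nonempty, and has mean $0$ when $X$ is stationary at its default rate. Put
\[
\zeta_v=1-(1-\br{Z_v})(1-\br{E_v}).
\]

We say that a class is \emph{filled at rate $\phi$ under $\chi$} if its service rate is $\bar\mu-\chi(\bar\mu-1+\phi)$ whenever $\chi\ne0$. The machine has its default rates except for the following rules.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|l}
Under & Classes & Filled at rates\\\hline
$\chi_v$ & $G_{v+1},\ E_{v+1}$ & $\frac34,\ \frac3{16}$\\
$\chi_v$ & $Z_{v+1}$ & $\frac34\zeta_v-\frac14\ind{v=1}\sum_w\chi'_w\br{Y_w}(1-\br{U_w})$\\
$\chi_0$ & $A_0,\ Y_0,\ U_0,\ M_0$ & $\frac14,\ \frac18\zeta_0,\ \frac18u_0,\ \frac1{16}$\\
$\chi_1\chi'_w$ & $A_{w+1},\ Y_{w+1},\ M_{w+1}$ & $\frac14,\ \frac14\br{Y_w},\ \frac1{16}$\\
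$\chi_1\chi'_w$ & $U_{w+1}$ & $\frac1{32}+\frac12\big(\br{U_w}+\br{M_w}-2\br{U_w}\br{M_w}\big)$
\end{tabular}
\end{center}
User 1 is served at rate
\[
\tfrac12-Hb_0+\chi_0(1-\zeta_0)+\chi_1+\chi_2+H\ind{\text{no mode holds}}.
\]
Let $\pi_0$ be the product of $1-1/\bar\mu$ over the queues of the machine. Class $B$ is served at rate $2/\pi_0$ if the whole machine is empty. Otherwise its rate is $1/4$ when $x_1=0$ and $5/4$ when $x_1>0$.

A class being filled has service rate $1-\phi+O(1/H)$, and $\phi\le3/4+O(1/H)$. So all service rates exceed $0.21$ for large $H$. We also note the following fact.
\begin{equation}\label{eq:inner}
\begin{minipage}{0.85\linewidth}
Outside mode 0, if any of the $15$ inner queues is nonempty, then some nonempty inner queue has its default rate $H$.
\end{minipage}
\end{equation}
Indeed, either all inner rates are default, or some inner mode $w$ holds and $A_w$ is full with its default rate. All constants $K$ below are uniform in $p$.

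\subsubsection{Computation of the arrival rates}
A \emph{face of type $v$} is a set $S$ of classes consisting of user 1, $G_v$, $G_{v+1}$, $Z_{v+1}$, $E_{v+1}$, any subset of $\{Z_v,E_v,Z_{v-1}\}$, and an inner part. The inner part is:
\begin{itemize}
\item for $v=0$, all of layer $0$;
\item for $v=2$, nothing;
\item for $v=1$, either nothing (a \emph{quiet} face), or, for some $w$, the class $A_w$, all of layer $w+1$, and any subset of $\{Y_w,U_w,M_w\}$.
\end{itemize}
When the classes of $S$ are full, no mode other than $v$ can hold. All queues outside $S$ then have their default rates, except for the inner queues of a quiet face. By \eqref{eq:inner}, these form a block with negative drift. So every face is regular.

Define the \emph{nominal drift} $V^S$ as follows. For a class that is being filled, take its rate $\phi$ with $\br X$ replaced by $\ind{X\in S}$. In the rule for $Z_2$, replace $\chi'_w$ by $1$ for the index $w$ of the face and by $0$ for other indices; in a quiet face omit the sum. The other machine classes in $S$ have nominal drift $1-\bar\mu$. User 1 has nominal drift $p-1/2$ if $S$ has type 0 and contains $Z_0$ or $E_0$, and $p-3/2$ otherwise.

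These are exactly the drifts obtained by averaging the table over independent stationary queues outside $S$, apart from the omitted sum. This follows because the rules are multilinear and the relevant $\chi_v$ and $\chi'_w$ have mean $1$.

The emulation has error $\eps$, which we now remove on the faces. For each face $S$ and class $j\in S$, add a correction $\Theta_{S,j}$ to the service rate of $j$ in the states whose set of full classes is exactly $S$. Call $(S,j)$ \emph{special} if $S$ has type 1 and $j=Z_2$. We let $\Theta$ range over the box
\[
|\Theta_{S,j}|\le10^{-4|S|}\ \text{ for special pairs},\qquad|\Theta_{S,j}|\le\eps_1^{|S|}\ \text{ for the others},
\]
where $|S|\le23$ counts classes. We choose $H$ large, then $\eps_1$ small, then $\eps$ small. The network is that of Proposition~\ref{prop:emul}, with $\Gamma$ large enough to cover a neighborhood of the box.

\begin{lemma}\label{lem:tune}
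There is a computable $\Theta$ in the box for which $v^S_j=V^S_j$ for all faces $S$, all $j\in S$ and all $p$.
\end{lemma}
\begin{IEEEproof}
Every face contains user 1, so $v^S-V^S$ does not depend on $p$.

\emph{Regularity.} The kernel of a face chain is a polynomial in the arrival probabilities. Its coefficients are bounded operators on the weighted space in the proof of Lemma~\ref{lem:good}. The eigenvalue $1$ is simple, and the rest of the spectrum lies in a disc of radius less than $1$. Under analytic perturbation such a gap persists and the spectral projection is analytic~\cite[Ch.~VII]{kato}. Thus $v^S$ is real analytic in $\Theta$. By compactness, convergence from the empty state is geometric with one pair of rational constants for the whole box. Iterating the kernel therefore computes $v^S(\Theta)$ to any precision.

\emph{Existence.} Let $\pi_S$ be the stationary probability, in the face chain, that no class outside $S$ is full. Start the network with the classes of $S$ at level about $n$ and all else empty. Apply (a), (c) and \eqref{eq:timeavg} over a time $cn$, and let $n\to\infty$. Here $J$ is the set of queues outside $S$, without the inner queues if $S$ is quiet.

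The rates of $J$ are corrected only when the set of full classes strictly contains $S$, and only by non-special amounts. So \eqref{eq:timeavg} holds with $\mathcal N=0$ and with $\eps+\eps_1^{|S|+1}$ in place of $\eps$. In a quiet face, \eqref{eq:inner} and (a) show that some inner queue is nonempty for at most a fraction $16/H$ of the time. At most four of the queues $Z_v,E_v$ lie outside $S$. We obtain
\[
\pi_S\ge5^{-4}-20/H-K(\eps+\eps_1)>10^{-3}
\]
and
\[
\big|v^S_j-V^S_j+\pi_S\Theta_{S,j}\big|\le K\big(\eps+\eps_1^{|S|+1}\big)+\ind{(S,j)\text{ special}}\Big(10^{-4(|S|+1)}+\frac{16}H\Big).
\]
With our order of choices, $v^S_j-V^S_j$ is negative when $\Theta_{S,j}$ is at its upper limit and positive when it is at its lower limit. By the Poincar\'e--Miranda theorem~\cite{kulpa}, a continuous map on a box whose coordinates have opposite signs on the corresponding opposite sides has a zero. Here the zero lies in the open box.

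\emph{Computability.} A nonempty zero set of a computable real analytic map on an open box contains a computable point. If the set has an isolated point, that point is the only zero in some closed rational box. It is computed by subdividing this box and discarding the parts that are certified to contain no zero. Otherwise the set contains a connected subset with two points, because real analytic sets are locally connected~\cite[Sec.~2]{bm}. Some coordinate then takes a rational value on the set. Fix that coordinate and use induction on the dimension.
\end{IEEEproof}

Fix this $\Theta$. The rates $\lambda_2,\dots,\lambda_N$ are now fixed and computable, and $\lambda_1=\kappa\sigma_1p$. In (a), \eqref{eq:drain} and \eqref{eq:timeavg} we absorb the non-special corrections by renaming $\eps+K\eps_1$ as $\eps$. The special ones change only the rate of $Z_2$ in mode 1, by at most $10^{-4}$. Part (c) holds on all faces with the nominal drifts.

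\subsubsection{One cycle of the machine}
Here we work on the good event, with $|x(0)|=O(n)$ and $n$ large.

\begin{lemma}\label{lem:hit}
For every $s$, each queue of $G_0,G_1,G_2$ and $B$ is empty at some time in $[s,C(n+s)]$. Hence, from a fixed time $t_1=O(n)$ on, each of these classes is small whenever it is not full, and its levels differ by $O(R)$.
\end{lemma}
\begin{IEEEproof}
Suppose queue $i$ is nonempty throughout $[s,t]$. For another queue $j$ of its class, $L(y_i-y_j)\le-\frac15\ind{x_j=0}$. By (b), $|y_i-y_j|=O(n+s+R)$ on this interval. By (a), the class is therefore full except for a time $K\eps(t-s)+O(n+s+R)$.

Suppose the class is $G_v$. While it is full, $G_{v-1}$ has its default rate. By \eqref{eq:timeavg}, $G_{v-1}$ is full for a time at most $((4/5)^H+K\eps)(t-s)+O(n+s+R)$. At all other times $G_v$ has service rate $5/4$.

Suppose instead that the class is $B$. While it is full, the machine has its default rates. By \eqref{eq:timeavg}, the machine is empty for a time at least $(\pi_0-K\eps)(t-s)-O(n+s+R)$. At those times $B$ has service rate $2/\pi_0$.

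In both cases $0\le y_i(t)\le O(n+s+R)-(t-s)/5$, so $t=O(n+s)$. The last assertion follows from (b), applied from a zero of each queue.
\end{IEEEproof}

We say that user 1 is \emph{rarely empty} on an interval if, on each subinterval $[s,t]$, the time with $x_1=0$ is at most $\eps(t-s)+O(R)$. A nonempty queue of $B$ has $Ly_i\le-1/4+\ind{x_1=0}$. So on such an interval $B$ drains at a linear rate and then stays small.

\emph{Phase $v$ begins} at time $t$ with \emph{length} $T\ge c(n+t)$ if the levels of $G_v$ are $T/4+O(R)$ and $G_{v-1},G_{v+1},B$ are small. It ends when $G_v$ first ceases to be full. A \emph{cycle} consists of phases $0,1,2$. It is \emph{clean} if the inner queues are small at its beginning and, at the beginning of each phase $v$, of length $T$,
\begin{itemize}
\item $Z_{v+1}$, $E_{v+1}$ and $E_{v-1}$ are small, and
\item $E_v$ has level between $T/18$ and $T/8$.
\end{itemize}

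\begin{lemma}\label{lem:rough}
Once a phase has begun, and as long as user 1 is rarely empty, the phases follow one another in cyclic order. A phase of length $T$ lasts $(1\pm K\eps)T$, and the next has length $(3\pm K\eps)T$. After a number of cycles that is bounded in $n$, all cycles are clean.
\end{lemma}
\begin{IEEEproof}
During phase $v$, the class $G_{v-1}$ has its default rate, and so does $B$ unless $x_1=0$. Both stay small. By \eqref{eq:timeavg}, on each subinterval,
\begin{equation}\label{eq:chi}
\int_s^t\chi_v=(1\pm K\eps)(t-s)+O(R).
\end{equation}
So the levels of $G_{v+1}$ grow at rate $3/4\pm K\eps$, and this class is full from time $O(R)$ into the phase. From then on no mode other than $v$ occurs, and $G_v$ drains at rate $1/4\pm\eps$. By (b), it is small when the phase ends. This proves the first two claims.

The queues $Z_{v+1}$ and $E_{v+1}$ gain at most $1.1T$ in phase $v$. By \eqref{eq:drain}, in the next two phases they lose at least $2.9T$ or become small. Likewise, in phase 2 each inner queue loses far more than it can gain in phases 0 and 1, or becomes small. All levels are $O(T)$ when the first phase begins. So after boundedly many cycles these queues are small each time their filling starts. By \eqref{eq:chi}, $E_{v+1}$ then reaches level $(1\pm K\eps)3T/16$, and it empties during phase $v+1$.
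\end{IEEEproof}

Every smallness bound at the beginning of a phase comes from (b), or from draining to zero as in \eqref{eq:drain}. The constants therefore do not grow from one cycle to the next.

The \emph{value} $z$ of a clean cycle is the fraction of phase 0 that passes until each of $Z_0$ and $E_0$ has been empty. We put $z=1$ if this does not happen. Thus $1/5\le z\le1$. Put $\varrho=1/(4(H-1))$ and
\[
F(z)=\max(z,\tfrac14)-\frac1{18}\sum_{i\ge0}\varrho^{\,i+1}(z-u_i)^+.
\]
This function is continuous and nondecreasing, and maps $[1/5,1]$ into $[1/4,1]$. It satisfies $F(z)\ge\min(z,\omega)$, and $F(z)<z$ for $z>\omega$. Hence the iterates $F^k(1)$ decrease to $\omega$.

\begin{lemma}\label{lem:cycle}
Consider a clean cycle with value $z$, whose first phase has length $T$. Suppose $x_1>0$ except within $O(R)$ of its ends. Up to errors $O(T^{3/4})$, the phases last $T$, $3T$ and $9T$, and $y_1$ has slope $p-1/2$ for the first $zT$ time units and $p-3/2$ afterwards. The next cycle has value $F(z)+O(T^{-1/4})$, provided $x_1$ satisfies the same condition there.
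\end{lemma}
\begin{IEEEproof}
Throughout the cycle $R=O(T^{2/3})$.

\emph{Phases 0 and 2.} Until $E_v$ first empties we have $\zeta_v=1$, so every class filled under $\chi_v$ has $\phi\ge1/32$. By \eqref{eq:chi}, these classes are full from time $O(R)$ into the phase, and their levels are at least $cT$ when $E_v$ empties.

Discard intervals of length $O(R)$ at the ends of the phase. Cut the rest at the first zeros of $Z_v$, $E_v$ and $Z_{v-1}$. Each of these is nonempty before its first zero, and small after it by \eqref{eq:drain}. So on each piece the classes of one face are full and all other queues are small, and (c) applies. The classes being filled remain full, because their nominal drifts are nonnegative. Thus all levels follow the nominal drifts within $O(R)$.

In particular, at the end of phase 0, up to $O(R)$, the levels are
\[
(G_1,Z_1,E_1)=\tfrac{3T}4\big(1,z,\tfrac14\big),\qquad(A_0,Y_0,U_0,M_0)=\tfrac T8\big(2,z,u_0,\tfrac12\big).
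\]

\emph{Phase 1.} As above, $G_2,Z_2,E_2$ are full and growing from time $O(R)$ into the phase until $E_1$ empties. Mode 0 no longer occurs after that initial time. Say that an \emph{inner step} begins with parameters $(s,z',u,m)$ if
\[
(A_w,Y_w,U_w,M_w)=\tfrac12(H-1)s\,(2,z',u,m),\qquad z',u,m\in[\tfrac16,\tfrac32],
\]
and the other layers are small. The two levels in $A_w$ agree within $O(R)$, by (b) applied from the start of the cycle. The step ends when $A_w$ ceases to be full.

Suppose $s\ge C_1R$, with $C_1$ large. During the step layer $w-1$ has its default rates, so \eqref{eq:chi} also holds for $\chi_1\chi'_w$. While $Y_w,U_w,M_w$ are nonempty, all of layer $w+1$ has $\phi\ge1/32$. Hence that layer is full after time $O(R)$, and from then on layer $w$ has its default rates.

Cut the step at the first zeros of the draining queues and apply (c) as before. Up to $O(R)$, the step lasts $s$, and $Y_w,U_w,M_w$ empty after times $z's/2$, $us/2$ and $ms/2$. Layer $w$ is small at the end. The nominal drifts give the next parameters
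\[
\varrho s+O(R),\qquad\big(z',\ \tfrac14+2|u-m|,\ \tfrac12\big)+O(R/s).
\]
During the step, the sum in the rule for $Z_2$ lowers its level by $s(z'-u)^+/8+O(R)$.

Thus step $i$ has $s_i=\varrho^{\,i+1}T+O(R)$. By \eqref{eq:tent}, its other parameters differ from $(z,u_i,1/2)$ by at most
\[
C\sum_{l\le i}2^{i-l}R/s_l=O(R/s_i),
\]
since $s_{l+1}\le s_l/4$. For large $C_1$ they stay in $[1/6,3/2]$ while $s_i\ge C_1R$. After $O(\log T)$ steps, and long before $E_1$ empties, we have $s_i<C_1R$. All inner queues are then small. They stay small by \eqref{eq:inner} and \eqref{eq:drain}, so quiet faces cover the rest of the phase. The total reduction of $Z_2$ is
\[
\frac T8\sum_{i\ge0}\varrho^{\,i+1}(z-u_i)^++O(R\log T).
\]

The whole cycle has $O(\log T)$ pieces, each contributing an error $O(R)$. This gives the claims about the durations and about $y_1$. At the end of phase 1, $G_2$ has level $9T/4+O(T^{3/4})$, and the ratio of the levels of $Z_2$ and $G_2$ is $F(z)+O(T^{-1/4})$. Since $1/4\le F(z)\le1$, phase 2 copies this ratio to $Z_0$ and $G_0$, and it gives $E_0$ the ratio $1/4$. The analysis of phase 0 then yields the value of the next cycle.
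\end{IEEEproof}

In particular, over such a cycle $y_1$ changes by
\begin{equation}\label{eq:balance}
\big(13(p-p^*)+z-\omega\big)T+O(T^{3/4}).
\end{equation}

\subsubsection{Condition for the stability of the queues}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Transience.} Let $p^*<p\le2$. Start, up to rounding, with user 1, $G_0$, $Z_0$ and $E_0$ at levels $n$, $n/4$, $3n/16$ and $n/16$, and with all other queues empty.

Work on the good event, up to the first zero of $x_1$. The proofs of Lemmas~\ref{lem:rough} and~\ref{lem:cycle} run forward in time, so they apply up to that time. All cycles are clean, and the first has value above $\omega$. Their lengths $T_k$ grow geometrically, and their values satisfy
\[
\min(z_{k+1},\omega)\ge\min(z_k,\omega)-O(T_k^{-1/4}).
\]
Hence $z_k\ge\omega-O(n^{-1/4})$ for all $k$.

By \eqref{eq:balance}, $y_1\ge cT_k$ at the start of cycle $k$. Within the cycle, $y_1$ stays within $O(T_k^{3/4})$ of a concave path that ends higher than it starts. So user 1 never empties on the good event, and the chain is transient. Extra arrivals to a queue that never empties affect no other queue. Transience therefore holds for all larger $\lambda_1<1$ as well.

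\emph{Stability.} Let $0<p<p^*$, so that $p<3/2-1/52$. Start with $|x|\le n$ and $|\xi|\le C_0$. We verify the hypothesis of Lemma~\ref{lem:foster} in two steps.

\emph{Step 1: for a large constant $C_2$, on the good event user 1 is not rarely empty on $[t_1,C_2n]$.}
Suppose it is. Then $B$ is small from time $O(n)$ on. Since
\[
Ly_1\le2-H\ind{x_1>0,\text{ no mode holds}},
\]
the time in $[t_1,t]$ without a mode is at most $(3/H+\eps)t+O(n+R)$.

Let $\Sigma$ be the sum of the levels of one queue from each $G_v$. Then $L\Sigma\ge1/4$ in every mode, and $L\Sigma\ge-3/4$ always. Hence
\begin{equation}\label{eq:growth}
\Sigma(t)\ge t/5-O(n).
\end{equation}
For a large $C_3$, some mode holds at a time in $[C_3n,2C_3n]$. At that time some $G_v$ is not full, and so it is small. Wait until $G_{v+1}$ is not full. This takes time $O(n)$ by Lemma~\ref{lem:hit}, and $G_v$ keeps its default rate meanwhile. Now $G_v$ and $G_{v+1}$ are both small, so by \eqref{eq:growth} phase $v+2$ begins. By Lemma~\ref{lem:rough}, clean cycles follow from time $O(n)$ on.

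We check that Lemma~\ref{lem:cycle} applies to them. By (a) and \eqref{eq:timeavg}, $y_1$ has the two slopes stated in that lemma, up to an error $K\eps(t-s)+O(R)$ on each subinterval. The second slope is below $-1/52$, and $y_1\ge0$ at the end of the cycle. So $x_1>0$ on the second part of the cycle, except within $O(R)$ of its end. If $p\ge1$, the first slope is at least $1/2$, so $x_1>0$ on the first part, except within $O(R)$ of its start. If $p<1$, then $y_1$ rises by at most $0.6T$ on the first part and falls by at least $5T$ on the second. So it is positive on the whole first part.

Lemma~\ref{lem:cycle} now gives $z_k\le F^k(1)+o(1)$ for each fixed $k$, counting from the first clean cycle. Since $F^k(1)\to\omega$, after boundedly many cycles \eqref{eq:balance} is at most $-cT_k$. At that point $y_1=O(n)$, while $T_k\ge cn$ keeps growing geometrically. After boundedly many further cycles $y_1$ would be negative. This contradiction arises by time $O(n)$, which fixes $C_2$.

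\emph{Step 2: the network drains.}
For $i\in B$ put $f_i=y_i-y_1/4$. If $B$ is full and the machine is not empty, then $Lf_i\ge1/4$. Indeed, $Lf_i=3/4-p/4$ when $x_1=0$, and $Lf_i\ge-1/4+(H-2)/4$ when $x_1>0$. Subtract from $f_i$ the correction that \eqref{eq:emul} provides for $-f_i$. This gives a function $V_i\le y_i$ with bounded increments and drift at least $1/5$ in these states.

After $t_1$, start an \emph{attempt} at each slot at which $x_1=0$, $|\xi|\le C_0$, and no attempt is in progress. An attempt has two requirements.
\begin{itemize}
\item In each of its first $m_0$ slots, every queue of $B$ receives a packet, no other packet arrives, and no user transmits.
\item At time $u$ after these slots, $V_i>u/10$ for all $i\in B$.
\end{itemize}
It ends successfully as soon as the machine is empty, and it \emph{fails} if a requirement is violated earlier.

The first requirement holds with probability bounded below, and for large fixed $m_0$ it makes all $V_i$ large. By Azuma's inequality, given the past, an attempt avoids failure with probability at least some $c>0$, and it fails later than $u$ after its start with probability at most $Ce^{-cu}$. So the total duration of the attempts that precede the first non-failing one has bounded mean. It is at most $n^{2/3}$ with probability tending to $1$.

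On this event and the good event, (a) shows that user 1 is rarely empty from $t_1$ until a non-failing attempt starts. By Step 1, one starts by time $C_2n$. During it $B$ is full after the first slot, so by Lemma~\ref{lem:hit} it ends by time $O(n)$, with the machine empty. While $B$ is full no mode holds. So user 1 has service rate at least $H$, and it is small when the attempt ends.

Finally, wait until $B$ is not full, which again happens by time $O(n)$. Until then no mode holds, so user 1 and the machine stay small by \eqref{eq:drain}. At that time $B$ is small by Lemma~\ref{lem:hit}, and $\xi$ is small by (a). Lemma~\ref{lem:foster} gives stability.

Since $\kappa\sigma_1$ is rational and $p^*$ is uncomputable, $\lambda^*=\kappa\sigma_1p^*$ is uncomputable.
\end{IEEEproof}

The threshold $\lambda^*$ is the supremum of a computable sequence, so it cannot also be approached from above by one. Hence any algorithm that certifies instability of this network, and never does so wrongly, fails on all rational rates in some interval $(\lambda^*,\lambda')$.

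\section{Conclusions}\label{sec:concl}
We studied the relay-assisted random access network of~\cite{source} with external arrivals at all users but two. One relay with residual self interference is enough to emulate general coupled queues, up to their speeds. As a result, sections of the stability region can approximate any shape, and the maximum stable throughput of a user can be uncomputable even though all other parameters are computable. The explicit condition for saturated users therefore has no effective exact extension to this model.

The constructions use very many users, a large SINR threshold and widely different powers, so they do not rule out exact conditions for small or symmetric networks. Theorem~\ref{thm:main} relies on exact tuning, and we do not claim that it survives a perturbation of the other arrival rates. It remains open whether it holds with rational arrival rates, without saturated users, with $\gamma<1$, or with perfect cancellation ($g=0$).

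\end{document}
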